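# A $2^{n^{\Omega(1)}}$ LOWER BOUND FOR PRIMAL-DUAL PATHS THAT VIOLATE FLOW CONSERVATION AT A SMALL CONSTANT FRACTION OF THE NODES

Claude

*Autonomous unpublished manuscript*

Relaxation methods for minimum cost flow repair the conservation equation at one node while breaking it at others. We ask how many equations must be broken simultaneously to reach an optimum quickly. For some constants $\gamma,\alpha>0$ we construct networks with $n$ nodes and polynomially many arcs, parallel arcs included, and a starting pair that satisfies complementary slackness and has two unbalanced nodes. Every polygonal path from this pair to an optimum that maintains complementary slackness and keeps at most $\gamma n$ nodes unbalanced has at least $2^{n^\alpha}$ segments. The unbalanced nodes may change freely along the path. Without a limit on their number, polynomially many segments suffice, even if the total absolute deficit may never increase. The proof embeds in the network an analog circuit that tolerates adversarial faults in a constant fraction of all its gates.

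*Key words:* Primal-Dual, Relaxation, Network Flow, Lower Bound, Fault Tolerance.

## 1. Introduction

Let a directed graph have $n$ nodes and $m$ arcs, and let each arc $e$ have an integer cost $a_e$ and integer bounds $l_e\le c_e$. The *deficit* $d_i$ of node $i$ under a flow $f$ is its outflow minus its inflow. We study feasible instances of the problem

$$\text{minimize }\sum_e a_ef_e\quad\text{subject to}\quad d_i=0\ \ \forall i,\qquad l_e\le f_e\le c_e\ \ \forall e.\tag{MCF}$$

Parallel arcs are permitted, and our construction depends on them.Bertsekas [6] gave a framework for primal-dual methods that maintain complementary slackness and relax the equations $d_i=0$. It contains the relaxation method developed further in [7]. The classical primal-dual method never creates a deficit at a node that has none, whereas the new procedures of [6] do so freely. Proposition 2 of [6] proves finite termination under a monotonicity assumption. We ask how much of this new freedom is needed to replace "finite" by "polynomial".

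Zadeh [15] showed that the classical method can take exponentially many steps when only a source and a sink have nonzero deficit; see also Disser and Skutella [8]. Scaling methods, beginning with Edmonds and Karp [10], are polynomial but place no limit on the number of nonzero deficits. To defeat a method that uses $k$ nonzero deficits, one might connect $k+1$ copies of Zadeh's network in parallel. The copies then have about $n/k$ nodes each, so this gives nothing when $k$ is proportional to $n$.

We prove a lower bound of $2^{n^\alpha}$ for $k=\gamma n$, where $\gamma$ and $\alpha$ are small positive constants. This order of $k$ is the largest possible. Like the bound of Allamigeon, Benchimol, Gaubert and Joswig [1] for interior point methods, ours counts the segments of an arbitrary polygonal path in a prescribed region. It therefore holds for every selection rule, even one that knows the optimum.

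We treat a violated equation as a faulty gate, and the proof borrows several ideas. Computation with faulty gates goes back to von Neumann [14], and adversarial faults in discrete circuits are studied in [4, 12]. Our gates are analog and have unbounded fan-in, so those results are not comparable with ours. We use truncated frame expansions as in Lyubarskii and Vershynin [13], the tensor consistency test of Arora et al. [5], the precision sampling of Andoni, Krauthgamer and Onak [3], and backtracking as in Feige et al. [11].

Section 2 states the lower bound and proves the complementary upper bound. Section 3 converts circuits into networks. Section 4 shows how to evaluate maps of bounded depth when a constant fraction of the gates is faulty. Section 5 assembles the example.

## 2. Primal-dual paths

A *pair* $(f,p)$ consists of a real flow within the bounds and a real price $p_i$ for each node. An arc $e$ from $i$ to $j$ satisfies *complementary slackness* if

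$$f_e=l_e\ \text{ when }p_i-p_j<a_e,\qquad f_e=c_e\ \text{ when }p_i-p_j>a_e.\tag{1}$$

The arc is *balanced* if $p_i-p_j=a_e$. A pair is optimal if and only if all arcs satisfy (1) and all deficits vanish.

**Definition 1.** A node is *settled* if its deficit is zero and every arc entering it satisfies (1). A *path* is a polygonal curve in the space of pairs. Its *width* is the largest number of unsettled nodes at any of its points.

If complementary slackness is maintained, the width is the largest number of nonzero deficits. The definition also allows some arcs to be out of kilter.

**Proposition 1.** *There are constants $\gamma,\alpha>0$ with the following property. For every sufficiently large $n$ there is a feasible instance of* (MCF) *with $n$ nodes, $n^{O(1)}$ arcs (including parallel arcs), and costs and bounds of $O(n\log n)$ bits each. It has an integer pair satisfying complementary slackness, with exactly two nonzero deficits, such that every path of width at most $\gamma n$ from this pair to an optimal pair has at least $2^{n^\alpha}$ segments.*

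To apply this to [6], define an *elementary move* as a change of $f$ alone, or of $p$ alone, between two pairs satisfying (1). The segment joining them also satisfies (1). Each procedure in Section 3 of [6] consists of $O(m)$ elementary moves, during which each deficit changes monotonically. A deficit that is zero before and after the procedure is thus zero throughout. Hence *on these instances, any sequence of those procedures that leads from the starting pair to an optimum either has length $\Omega(2^{n^\alpha}/m)$ or produces an iterate with more than $\gamma n/2$ nonzero deficits.* Some restriction on the steps is unavoidable, since an abstract ascent step [6, Definition 2] may jump directly to an optimum.

The restriction on width is needed as well. An *adjustment step* [6] does not lower the deficit or price of a node with negative deficit. At every other node it keeps the deficit nonnegative and does not raise the price. It never increases $\sum_i|d_i|$, and it is *harmless* if it does not decrease the dual value.

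**Proposition 2.** *In any feasible instance, from an integer pair satisfying complementary slackness, an optimal pair can be reached by $O(mn^3\log(2+\sum_i|d_i|))$ elementary moves, each a harmless adjustment step.*

**Proof.** We use a gap in the deficits and a quadratic potential, as Duan and Mehlhorn [9] do for markets. Write $x^+=\max(x,0)$. While $\Delta=\max_id_i\ge4n$, repeat the following round.

*Step 0:* Find consecutive distinct values $b<b+g$ among the $d_i^+$ with $g\ge\Delta/n$. Put $S=\{i\mid d_i\ge b+g\}$ and $h=\lfloor g/4\rfloor$.

*Step 1:* If a balanced arc across $S$ admits a flow change that lowers the deficit of its end in $S$, make the largest such change that keeps the round's total at most $h$. Otherwise lower all prices in $S$ equally until another arc becomes balanced. Repeat until the total is $h$.

Deficits in $S$ stay positive. Feasibility therefore ensures that each price change is finite, and the dual value rises along it at rate $\sum_{i\in S}d_i$. All moves are harmless adjustment steps. In a round each arc becomes balanced at most once and changes flow at most once.

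Each transferred unit lowers $V=\sum_i(d_i^+)^2$ by at least $2(g-2h)\ge g$. A round thus lowers $V$ by at least $g^2/8\ge V/(8n^3)$. Once $\Delta<4n$, the labeling method of [6, Proposition 1] finishes with at most $4n^2$ augmentations. Each needs at most $n$ harmless price changes if the root is kept until the augmentation occurs. □

## 3. Implementation of circuits by networks

Let $[x]$ denote the point of $[-1,1]$ nearest to $x$.

**Definition 2.** A *circuit* has wires $z_0,\dots,z_N\in[-1,1]$. A *signal* is a sum of Lipschitz functions of single wires. Each *gate* $v\in\{1,\dots,N\}$ has a *target* signal

$$F_v(z)=\sum_{u<v}\psi_{vu}(z_u).$$

Given a tolerance $\theta\in(0,1)$, gate $v$ is *faulty* at $z$ if $|z_v-[F_v(z)]|>\theta$.

**Proposition 3.** *Suppose all $\psi_{vu}$ are bounded in absolute value by an integer $L\ge1$ and are $L$-Lipschitz. There is a feasible instance with $3N+2$ nodes, $(NL/\theta)^{O(1)}$ arcs and data of $O(N\log(2NL/\theta))$ bits, and a continuous map $p\mapsto z(p)\in[-1,1]^{N+1}$, such that:*

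(a) *If a pair has at most $k$ unsettled nodes, at most $5k+2$ gates are faulty at $z(p)$.*

(b) *Along any segment, each $z_v$ has total variation $O(N^2)$.*

(c) *Every optimal pair has $z_0=1$. Some integer pair satisfying complementary slackness has exactly two nonzero deficits and $z_0=-1$.*

Wire $v$ will be a price measured from a reference level, on a scale that decreases geometrically with $v$. No single node can hold the reference, because that node might be unsettled. We use a running median instead.

Put $A=6NL$. Let $Q$ be an even integer of order $A^2/\theta$, with a sufficiently large absolute constant, and put

$$\rho_v=Q^{N+1-v},\qquad\delta_v=3A\rho_{v+1}.$$

Given reals $b_0,\dots,b_N$, call $b_w$ and $b_w+\delta_w$ the *marks* of index $w$. For $1\le v\le N+1$, let $G_v$ be the $v$th smallest of the $2v$ marks of index less than $v$. Write $G=G_{N+1}$. Call $v\in\{1,\dots,N\}$ *regular* if $G_v\le b_v\le G_v+A\rho_v$.

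**Lemma 1.** *If at most $k$ of $1,\dots,N$ are irregular, then $b_w\le G<b_w+\delta_w$ for all but at most $4k+2$ indices $w$.*

**Proof.** Two facts follow from sorting the marks. First, no mark of index less than $v$ lies strictly between $G_v$ and $G_{v+1}$. Second, if $v$ is regular, then $G_v\le G_{v+1}\le b_v$.

Let $w$ be regular with $P_w:=b_w+\delta_w\le G$. Since $G_{w+1}<P_w$, the first fact gives $G_s=P_w$ for some $s>w+1$. Let $s(w)$ be the least $s>w$ with

$$|P_w-G_s|\le2A\rho_s.\tag{2}$$

We have $s(w)>w+1$, because $P_w-G_{w+1}\ge\delta_w$. The index $s(w)-1$ is irregular, since otherwise the second fact would give (2) one step earlier.

Suppose two such indices $w<w'$ have $s(w)=s(w')=s$. Then

$$|P_w-G_{w'}|\le4A\rho_s+\delta_{w'}+A\rho_{w'}\le2A\rho_{w'},$$

contradicting the minimality of $s(w)$. So there are at most $k$ such $w$.

Counting also the irregular indices and $0$, at most $2k+1$ indices have both marks at or below $G$. At least half of all marks are at or below $G$, so at most $2k+1$ indices have both marks above $G$. □

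**Proof of Proposition 3.** The nodes, in order, are

$$0^-,\ 0^+,\ 1^\circ,\ 1^+,\ 1^-,\ \dots,\ N^\circ,\ N^+,\ N^-.$$

Their prices are written $p_v^\circ,p_v^\pm$. Give them the *flow units* $Q^{3N+2},\dots,Q^2,Q$ in this order. In the description of an arc, $\kappa$ is the flow unit of its head.

Let $\varphi$ be nondecreasing on $[-M,M]$, with $M$ an integer. A *bundle* $(\varphi,M,\rho)$ from $i$ to $j$ consists of the following arcs:

- one arc of cost $0$ with both bounds $\lfloor\kappa\varphi(-M)\rfloor$;
- for each multiple $x$ of $1/Q$ in $(-M,M]$, an arc of cost $\rho x$ with bounds $0$ and $\lfloor\kappa\varphi(x)\rfloor-\lfloor\kappa\varphi(x-1/Q)\rfloor$.

If these arcs satisfy (1), their total flow divided by $\kappa$ is within $(1+\operatorname{Lip}\varphi)/Q$ of $\varphi(\xi)$, where $\xi$ is $(p_i-p_j)/\rho$ truncated to $[-M,M]$.

Define

$$\varphi^-_{vu}(x)=L(x+3),\qquad\varphi^+_{vu}=\varphi^-_{vu}+\psi_{vu}.$$

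On $[-1,1]$ these functions are nondecreasing and $2L$-Lipschitz, with values in $[L,5L]$. For each $v\ge1$ add the following arcs.

- Node $v^\circ$ receives two arcs from each $w^-$ with $w<v$. Their costs are $0$ and $-\delta_w$, and their bounds are $0$ and $\kappa$. It also receives an arc of cost $0$ from $0^-$ with both bounds $-(v+\frac12)\kappa$.
- Node $v^\pm$ receives the bundle $(\varphi^\pm_{vu},1,\rho_u)$ from each $u^+$ with $u<v$, and the bundle $(x\mapsto x,A,\rho_v)$ from $v^\circ$.

Finally, add a *driving arc* from $0^+$ to $0^-$, with cost $2\rho_0$ and bounds $\pm C$. The integer $C$ exceeds by one the sum of the absolute values of all other bounds. The size estimates are immediate.

Every arc except the driving arc leads to a later node. Such arcs carry at most $A\kappa$ in absolute total flow from one node to another. Hence the outflow of any node of index $v\ge1$, measured in its own unit, is at most $A^2/Q<\frac12$ in absolute value.

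The inflow of such a node can take every value in $[-\frac12,\frac12]$. We may therefore choose flows that make these deficits zero in reverse order, and finish with the driving arc. Thus the instance is feasible.

Take $b_w=p_w^-$ in the definition of $G$, and put

$$z_v=[(p_v^+-G)/\rho_v].$$

(a) Suppose all three nodes of index $v\ge1$ are settled. The $2v$ variable arcs entering $v^\circ$ carry a total strictly between $v\kappa$ and $(v+1)\kappa$. By (1), at most $v$ of the corresponding marks exceed $p_v^\circ$, and at least $v+1$ are at least $p_v^\circ$. Therefore $p_v^\circ=G_v$.

Put $\xi_u^\pm=[(p_u^+-p_v^\pm)/\rho_u]$. The sum $\sum_{u<v}\varphi^\pm_{vu}(\xi_u^\pm)$ lies in $[1,A-1]$. Conservation at $v^\pm$ thus shows that no truncation occurs in the bundle from $v^\circ$, and that

$$\frac{p_v^\pm-G_v}{\rho_v}=\sum_{u<v}\varphi^\pm_{vu}(\xi^\pm_u)+O(A^2/Q)\in[0,A].\tag{3}$$

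In particular $v$ is regular, so at most $k$ indices are irregular.

Suppose also that $p_v^-\le G<p_v^-+\delta_v$. Then $|p_v^\pm-G|\le2A\rho_v$, whence $|\xi_u^\pm-z_u|\le2A/Q$. Subtracting the two equations (3) gives

$$(p_v^+-G)/\rho_v=F_v(z)+O(A^2/Q),$$

so gate $v$ is not faulty. By Lemma 1 we have excluded at most $k+(4k+2)$ gates.

(b) On a segment the marks are affine functions, so $G$ has $O(N^2)$ affine pieces. On each piece $z_v$ is monotone and lies in $[-1,1]$.

(c) At an optimal pair the driving arc is strictly within its bounds, so $p_0^+-p_0^-=2\rho_0$. All indices are regular and $G_1=p_0^-$, so $0\le G-p_0^-\le2A\rho_1\le\rho_0$. Thus $z_0=1$.

Now take an integer optimal pair for the instance whose driving arc costs $-2\rho_0$. The same argument gives $z_0=-1$. Restore the cost to $2\rho_0$ and set the flow of this arc to $-C$. The resulting pair satisfies (1), and exactly the two nodes $0^\pm$ have nonzero deficit. □

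## 4. Computation with a constant fraction of faulty gates

From now on everything depends on a large integer $r$, and *polynomial* means at most $r^{O(1)}$. Maps may carry further indices, in which all constants are uniform. Unmarked norms are Euclidean.

A map is *tame* if its dimensions are polynomial and, on each ball of polynomial radius about the origin, its norm and Lipschitz constant are polynomial.

A *module* with input $x$ is a sequence of gates whose targets may also include an affine function of $x$. Its output is a vector of signals of its own wires. All coefficients, all bounds and Lipschitz constants of the functions of wires, and $1/\theta$ must be polynomial. Substituting signals of earlier wires for $x$ makes a module part of a circuit. When combining modules we use their smallest tolerance.

**Definition 3.** A tame map $\Phi$ is *robust* if, for each constant $\varepsilon\in(0,1)$ and each polynomial $B$, there are constants $\gamma,H>0$ and a polynomial $S_0$ such that, for every polynomial $S\ge S_0$, some module with at most $S$ gates has these properties:

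(a) Its output always has norm at most $H$.

(b) Its output is within $\varepsilon$ of $\Phi(x)$ whenever $\|x\|\le B$, $\|\Phi(x)\|\le1/\varepsilon$, and at most $\gamma S$ gates are faulty.

A map has *bounded depth* if it is a composition of a bounded number of tame maps of three kinds: affine maps, $x\mapsto(x,x\otimes x)$, and $x\mapsto(x,\phi_1(x_1),\dots,\phi_D(x_D))$.

**Proposition 4.** *Every map of bounded depth is robust.*

Repetition alone cannot prove this, since all the gates assigned to one coordinate may be faulty. We show that the identity is robust and that robustness is preserved by composing on the right with each kind of map. For tame affine maps this is immediate.

### Spread lists and descents

Write $\operatorname{av}$ for an average over a list. A list of vectors $c_l$ is *spread* if, for every vector $e$,

$$\operatorname{av}\langle c_l,e\rangle^2=\|e\|^2,\qquad\operatorname{av}\langle c_l,e\rangle^4\le9\|e\|^4.$$

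Hölder's inequality and the Cauchy–Schwarz inequality then give, for any reals $\sigma_l$,

$$\operatorname{av}|\langle c_l,e\rangle|\ge\|e\|/3,\qquad\|\operatorname{av}\sigma_lc_l\|\le(\operatorname{av}\sigma_l^2)^{1/2}.\tag{4}$$

There is a list of $D^{O(1)}$ vectors in $\{\pm1\}^D$ whose coordinates are uniform and 4-wise independent [2]. It is spread, with $3$ in place of $9$. The list of all tensor products $c\otimes c'$ of two of its members is also spread: average first over $c'$, then over $c$ using Minkowski's inequality. Repeating a list keeps it spread, so it can be given any larger length up to a factor of two.

**Lemma 2.** *The identity is robust.*

**Proof.** Take a spread list of length between $S/2$ and $S$. Give gate $l$ the target $\langle c_l,x\rangle/H$, and output $H\operatorname{av}z_lc_l$. By (4) the output has norm at most $H$. Since $x=\operatorname{av}\langle c_l,x\rangle c_l$ and $|s-H[s/H]|\le s^2/H$, the error is at most

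$$3\|x\|^2/H+H\theta+2H\sqrt{2\gamma}.$$

Take $H=9/\varepsilon^3$, and then take $\theta$ and $\gamma$ small. □

A *descent* for a tame map $g$ is a construction of the following kind. Given polynomial $B$ and $1/\eta$, it specifies a step $h\le\eta/r$ with $1/h$ polynomial. For any polynomial $R$ and any sufficiently large polynomial $S'$, it provides $R$ rounds of at most $S'$ gates each, with input $x$, and iterates $y_0=0,y_1,\dots,y_R$ determined by their wires. For $\|x\|\le B$, the distances $E_i$ from $y_i$ to $g(x)$ must satisfy

$$E_{i+1}\le E_i+Kh\quad\text{always},\tag{5}$$

$$E_{i+1}\le E_i-ah\quad\text{if }E_i\ge\eta\text{ and round }i\text{ has at most }\gamma'S'\text{ faulty gates}.\tag{6}$$

The distances are all Euclidean or all $\ell_1$, and $a,K,\gamma'>0$ are constants independent of $S'$.

**Lemma 3.** *Let $\Phi$ be robust and let $g$ have a descent. Suppose $y_i=P_i(s_i)$, where $s_i$ is a vector of signals with polynomial dimension, bounds and Lipschitz constants, and the maps $(x,s)\mapsto\Phi(x,P_i(s))$ are robust. Then $x\mapsto\Phi(x,g(x))$ is robust.*

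**Proof.** Given $\varepsilon$ and $B$, choose $\eta$ so that an error of $3\eta$ in $g(x)$ changes $\Phi(x,g(x))$ by at most $\varepsilon/3$. Choose a polynomial $R$ with $R\ge rE_0/h$ for all $\|x\|\le B$, and put $S'=\lfloor S/(2R)\rfloor$.

Run the descent. For each $i<R$, attach a module of size $S'$ and accuracy $\varepsilon/3$ for $\Phi(x,P_i(s_i))$. Output the average of their outputs. It inherits their norm bound $H$.

Suppose at most $\gamma S$ gates are faulty. Then only $O(\gamma R)$ rounds and attached modules exceed their fault allowances. For large $r$ we have $Kh,ah\le\eta$. Consider $(E_i-2\eta)^+$. In a round within its allowance it does not increase, and it falls by at least $ah$ if $E_i>3\eta$. In any other round it grows by at most $Kh$. Hence $E_i>3\eta$ for at most $R/(ar)+O(\gamma R)$ indices.

All but a fraction $O(\gamma+1/r)$ of the attached outputs are therefore within $2\varepsilon/3$ of $\Phi(x,g(x))$. The others are within $H+1/\varepsilon$. A sufficiently small constant $\gamma$ completes the proof. □

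**Lemma 4.** *If $\Phi$ is robust, so is $x\mapsto\Phi(x,g(x))$ when $g(x)=x\otimes x$, and when $g(x)=\phi(x_1)$ for a single tame scalar function $\phi$.*

**Proof.** In the first case use the spread list of tensor products. In the second use a list of ones. In both cases at most two nonfaulty gates supply a signal $T_l$ within $h$ of $\langle c_l,g(x)\rangle$, provided $\theta$ is small enough. For the tensor, copy suitably scaled values of $\langle c\pm c',x\rangle$ to two wires and use

$$4\langle c\otimes c',x\otimes x\rangle=\langle c+c',x\rangle^2-\langle c-c',x\rangle^2.$$

For the scalar, copy $x_1/B$ to a wire $z$ and use $\phi(Bz)$.

Take $h=\eta/r$. Round $i$ has a separate unit for each $l$. The unit consists of these gates and one more, whose wire $\sigma_l$ has target $(T_l-\langle c_l,y_i\rangle)/h$. Repeat the list to obtain between $S'/6$ and $S'/3$ units, and put

$$y_{i+1}=y_i+h\operatorname{av}\sigma_lc_l.$$

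The iterates are signals, and (4) gives (5) with $K=1$.

Write $e=g(x)-y_i$. In a unit without faults,

$$\sigma_l\langle c_l,e\rangle\ge(1-\theta)|\langle c_l,e\rangle|-4h,$$

as one sees by separating the cases $|\langle c_l,e\rangle|\ge2h$ and $|\langle c_l,e\rangle|<2h$. Suppose at most $1/400$ of the units contain a fault and $\|e\|\ge\eta$. For small $\theta$ and large $r$, (4) and Cauchy–Schwarz give

$$\operatorname{av}\sigma_l\langle c_l,e\rangle\ge(1-\theta)\|e\|/3-\|e\|/10-4h\ge\|e\|/5.$$

Thus $E_{i+1}^2\le E_i^2-2hE_i/5+h^2\le(E_i-h/10)^2$, which is (6). Apply Lemma 3 with $P_i$ the identity. □

In particular, robustness is preserved by composing on the right with polynomial maps of bounded degree whose dimensions and coefficients are polynomial.

### Constructing a descent in the $\ell_1$ norm

To treat many scalar functions at once, we concentrate each correction on a few coordinates. The next lemma is a form of precision sampling [3]. Let $P$ be a prime with $4D\le P\le8D$. For each *seed* $(k,k')\in\{0,\dots,P-1\}^2$ put

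$$U_t=1+((kt+k')\bmod P),\qquad t=1,\dots,D.$$

For a random seed these numbers are pairwise independent and uniform on $\{1,\dots,P\}$.

**Lemma 5.** *Let $b\in\mathbb R^D$ be nonzero and $w_t=b_t/U_t$. The average over seeds of $\sum_t|w_t|^3/\|w\|^3$ is at least $1/640$.*

**Proof.** Put $\lambda=2\|b\|_1/P$, and call $t$ large if $|w_t|\ge\lambda$. The expected number $\mu$ of large indices satisfies $\frac14\le\frac12-D/P\le\mu\le\frac12$. By pairwise independence, exactly one index is large with probability at least $\mu-\mu^2\ge3/16$.

For $s>0$, the sum of $U^{-2}$ over integers $U>s$ is at most $2/s$. So the sum of $w_t^2$ over indices that are not large has expectation at most $2\lambda\|b\|_1/P=\lambda^2$. It exceeds $15\lambda^2$ with probability at most $1/15$. Hence $\|w\|_\infty\ge\|w\|/4$ with probability at least $3/16-1/15>1/10$. □

**Lemma 6.** *If $\Phi$ is robust, so is $x\mapsto\Phi(x,g(x))$, where $g(x)_t=1/(1+x_t^2)$ for $t=1,\dots,D$.*

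**Proof.** Take $h=\eta/(r(1+B^2)PD^2)$. Given $x$, $y_i$ and a seed, define

$$w_t=\frac{1-(1+x_t^2)y_{i,t}}{U_t},\qquad u=\frac{w}{\max(\|w\|,h)}.$$

For each seed, round $i$ has a module of size $\lfloor S'/P^2\rfloor$ that computes $u$ with accuracy $10^{-5}$. Denoting its actual output by $\tilde u$, put

$$y_{i+1}=y_i+h\operatorname{av}\tilde u^3,$$

with the cube taken coordinatewise.

The inputs of these modules are $x$ and all outputs of earlier rounds, of which $y_i$ is a cubic polynomial. Thus $u$ is obtained from polynomial maps of bounded degree and the single scalar function $s\mapsto\max(s,h^2)^{-1/2}$. The modules exist by Lemmas 2 and 4. We may use the input bound $B+rRP^2$, since their outputs are bounded by a constant $H$. As $\|\tilde u^3\|_1\le H^3$, (5) holds in the $\ell_1$ norm.

Let $e=g(x)-y_i$, and suppose $\|e\|_1\ge\eta$. We have $w_t=(1+x_t^2)e_t/U_t$, so $\|w\|\ge\eta/(PD)\ge h$. Put $v=\operatorname{av}u^3$. Each $v_t$ has the sign of $e_t$ and satisfies $|v_t|\le1$. Lemma 5 gives $\|v\|_1\ge1/640$. If $|e_t|<h$, then $|u_t|\le1/(rD)$ for every seed. Therefore

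$$\|e-hv\|_1\le\|e\|_1-h/640+2h/r.$$

A module within its allowance satisfies

$$\|\tilde u^3-u^3\|_1\le3\|\tilde u-u\|\max(\|\tilde u\|,\|u\|)^2\le4\cdot10^{-5}.$$

For any other module the left side is at most $H^3+1$. For a small constant $\gamma'$, the latter modules contribute at most $10^{-4}$ to the average. So (6) holds with $a=1/1000$. Lemma 3 applies, its hypothesis on the cubic maps $P_i$ following from Lemma 4. □

**Proof of Proposition 4.** It remains to treat $g(x)=(\phi_t(x_t))_t$. For $B\ge1$ and $|x_t|\le B$, the truncated Poisson integral

$$\frac1\pi\int_{-2B}^{2B}\frac{M\phi_t(s)}{1+M^2(x_t-s)^2}\,ds$$

differs from $\phi_t(x_t)$ by at most $r^{O(1)}(\log M)/M$. A Riemann sum of mesh $M^{-3}$ adds an error of at most $r^{O(1)}/M$.

Thus $g$ is approximated on the ball, to any prescribed inverse polynomial accuracy, by a map $\tilde g$ composed of a tame affine map, the map of Lemma 6, and another tame affine map. Choose the accuracy so that $\Phi(x,\tilde g(x))$ is within $\varepsilon/2$ of $\Phi(x,g(x))$. Then use a module of accuracy $\varepsilon/2$ for the former. □

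## 5. The example

Let $\Lambda(y)=\max(-1,1-4|y|)$. We build a circuit whose wires determine a long approximate orbit of $\Lambda$, wherever the faults lie.

**Proposition 5.** *There are a constant $\gamma_0>0$ and a polynomial $S_0$ with the following property. For large $r$ and every polynomial $S\ge S_0$, there is a circuit with $N=rS$ gates and polynomial $L$ and $1/\theta$, together with functions $y_0(z)=z_0,y_1(z),\dots,y_{\lceil r/2\rceil}(z)$ having polynomial Lipschitz constants, such that*

$$|y_t-\Lambda(y_{t-1})|\le\tfrac12,\qquad t=1,\dots,\lceil r/2\rceil,\tag{7}$$

*whenever at most $\gamma_0N$ gates are faulty.*

**Proof.** The circuit has phases $j=0,\dots,r-1$. Each is a module with nine outputs, padded to $S$ gates. The outputs determine a *state*, consisting of a real pointer $\tau$ and numbers $y_0,\dots,y_{r+2}\in[-1,1]$. No gate stores the state; it is a function of the wires. Initially $\tau=0$, $y_0=z_0$ and $y_t=0$ for $t\ge1$.

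Let $\omega$ equal $0.99$ on $[-2,2]$, vanish outside $(-3,3)$, and be linear on the two intervals between.

*State update for phase $j$*

*Step 0:* Truncate the nine outputs to $[-1,1]$, obtaining $\sigma,u_0,\dots,u_7$.

*Step 1:* For $t\ge1$, put $\omega_t=\omega(t-\tau)$ and set $y_t\leftarrow(1-\omega_t)y_t+\omega_tu_{t\bmod8}$.

*Step 2:* Set $\tau\leftarrow\tau+\sigma$.

Even a completely faulty phase can therefore change only entries near the pointer. With superscripts denoting phases, the state before phase $j$ is given by $\tau^j=\sum_{i<j}\sigma^i$ and, for $t\ge1$,

$$y_t^j=\sum_{i<j}\omega_t^i\,u^i_{t\bmod8}\exp\Big(\sum_{i<i'<j}\log(1-\omega_t^{i'})\Big).$$

The exponential is needed only for nonpositive arguments, and $\log(1-\omega)$ is Lipschitz. So the state is a map of bounded depth in $z_0$ and the earlier outputs. In particular, the final state has polynomial Lipschitz constant in $z$.

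We now specify what phase $j$ should output, omitting the superscript $j$. Put

$$e_t=y_t-\Lambda(y_{t-1}),\qquad\mu_j=\frac14+\frac{j}{4r}.$$

Let $\ell$ be the largest integer in $[0,r+2]$ such that $|e_t|\le\mu_j$ for $1\le t\le\ell$. Define $\bar\ell$ in the same way with $\mu_{j+1}$. The continuous quantity

$$\lambda=\sum_{t=1}^{r+2}\Big(1-4r\sum_{s=1}^t(|e_s|-\mu_j)^+\Big)^+$$

satisfies $\ell\le\lambda\le\bar\ell$. Next define

$$\hat y_0=y_0,\qquad\hat y_t=(1-\omega_t)y_t+\omega_t\Lambda(\hat y_{t-1}).$$

At most six consecutive $\omega_t$ are nonzero, so six parallel sweeps starting from $y$ compute $\hat y$. Let $\chi$ equal $1$ on $[-3,3]$, vanish outside $(-4,4)$, and be linear between. The desired outputs are

$$\sigma^*=[1+\lambda-\tau],\qquad u_s^*=\sum_{t\ge1,\ t\equiv s\ (\mathrm{mod}\ 8)}\chi(t-\tau)\Lambda(\hat y_{t-1}).$$

Each sum has at most one nonzero term. Thus all desired outputs lie in $[-1,1]$, and $u^*_{t\bmod8}=\Lambda(\hat y_{t-1})$ whenever $\omega_t>0$.

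The desired outputs form a map of bounded depth in $z_0$ and the earlier outputs. Let phase $j$ be the module that Proposition 4 gives for this map, with $\varepsilon=0.01$ and $B=r$. By Definition 3(a), its input always has norm $O(\sqrt r)\le B$.

Call a phase *good* if its output has this accuracy. For a sufficiently small constant $\gamma_0$, at most $r/50$ phases are not good. We follow the potential

$$V=2\min(\ell,\tau)-\tau.$$

It starts at zero and never exceeds $\min(\ell,\tau)$. Primes denote values after phase $j$, so $\ell'$ uses the threshold $\mu_{j+1}$.

An arbitrary phase leaves the entries with $t\le\tau-3$ unchanged and moves the pointer by at most one. Hence $\min(\ell',\tau')\ge\min(\ell,\tau)-4$, and $V'\ge V-9$.

In a good phase, $y_t'=\hat y_t+\omega_t\nu_t$ with $|\nu_t|\le0.01$. If $t\le\tau-2$, then $y_{t-1}$ is unchanged, so

$$|e_t'|=|(1-\omega_t)e_t+\omega_t\nu_t|\le\max(|e_t|,0.01).\tag{8}$$

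If $|t-\tau|\le2$, then $\omega_t=0.99$. Since $\Lambda$ is 4-Lipschitz,

$$|e_t'|\le0.02+0.01+0.04<\tfrac14.\tag{9}$$

There are two possibilities.

(I) $\bar\ell\ge\tau-3$. Every $t<\tau-2$ is at most $\bar\ell$. By (8) and (9), $|e_t'|\le\mu_{j+1}$ for all $1\le t\le\tau+2$. Thus $\ell'\ge\tau+1\ge\tau'$, and

$$V'=\tau'\ge\tau+\sigma^*-0.01\ge\min(\tau,\lambda)+0.99\ge V+0.99.$$

(II) $\bar\ell<\tau-3$. Then $\sigma^*=-1$, $\ell'\ge\ell$ and $\ell\le\tau'\le\tau-0.99$. So $V'\ge2\ell-\tau'\ge V+0.99$.

After the last phase,

$$\ell\ge V\ge(0.99\cdot0.98-9\cdot0.02)r>r/2.$$

Since $\mu_r=\frac12$, the final state satisfies (7). □

**Proof of Proposition 1.** Take $r=\lfloor n^{1/c}\rfloor$ and $S=\lfloor(n-2)/(3r)\rfloor$, where the constant $c$ is large enough that $S\ge S_0$. Apply Proposition 3 to the circuit of Proposition 5, and add isolated nodes to make exactly $n$. Start from the pair in Proposition 3(c), and put $\gamma=\gamma_0/40$.

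For large $n$ we have $n\le4N$ and $5\gamma n+2\le\gamma_0N$. By Proposition 3(a), (7) therefore holds at every point of a path of width at most $\gamma n$.

A *swing* of $y_t$ is a portion of the path with $y_t\le-\frac12$ at one end and $y_t\ge\frac12$ at the other. A path from the starting pair to an optimal pair is a swing of $y_0$. By (7), $y_t\le-\frac12$ at both ends of any swing of $y_{t-1}$. At some intermediate point $y_{t-1}=0$, and there $y_t\ge\frac12$. Each swing of $y_{t-1}$ thus splits into two swings of $y_t$. It follows that $y_{\lceil r/2\rceil}$ has total variation at least $2^{r/2}$.

By Proposition 3(b) and the Lipschitz bound in Proposition 5, one segment contributes at most $r^{O(1)}$ to this variation. The path has at least $2^{r/2}/r^{O(1)}$ segments. For large $n$ this exceeds $2^{n^\alpha}$ with $\alpha=1/(2c)$. □

The starting pair arises from an optimal pair by changing one cost coefficient, so the bound already applies to reoptimization. We have not tried to optimize $\gamma$ or $\alpha$. We do not know whether the bound can be raised to $2^{\Omega(n)}$, whether it holds for every $\gamma<1$, or whether parallel arcs can be avoided.
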